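# Solving Interpretable Kernel Dimension Reduction to Near-Global Optimality Without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable kernel dimension reduction (IKDR) seeks the $q$-dimensional projection of $n$ samples in $\mathbb R^d$ that maximizes a kernel dependence measure. For a family of kernels, Wu et al. showed that a fixed point of the iterative spectral method (ISM) satisfies the second-order necessary conditions, provided that a surrogate matrix $\Phi$ has full rank and a large enough eigengap. Such a point can be far from optimal. We give a randomized algorithm for the same family that needs no fixed point, rank condition or eigengap. Its output meets the second-order conditions to any tolerance, and its normalized objective is within $\varepsilon$ of the *global* maximum. The global guarantee costs $O(n^2d^2+d^3)+n^2(2/\varepsilon)^{O(q/\varepsilon)}$ operations. The exponent is linear in $q$ and independent of $n$ and $d$. We also prove that constant accuracy is NP-hard when $q$ is part of the input, even for two classes and the Gaussian kernel.

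## 1 Introduction

Projecting data before applying a kernel keeps the learned features linear in the original ones. With the Hilbert–Schmidt Independence Criterion (HSIC) [3] as the objective, this leads to a non-convex problem over subspaces. ISM attacks it by repeatedly taking the dominant eigenvectors of a matrix $\Phi$. The method was introduced for the Gaussian kernel in [2] and extended to a family of kernels by Wu, Miller, Chang, Sznaier and Dy [1]. Their main theorem gives the second-order necessary conditions at a fixed point, under rank and eigengap assumptions.

ISM is a self-consistent field iteration, and much is known about such iterations. They converge globally under a large uniform eigengap [4], their local rates are understood [5, 6], and they can be accelerated locally [7]. For convex or convexifiable minimization problems, an eigengap can certify global optimality [8, 9]. Without a gap, Riemannian methods find approximate second-order points [10], but do not bound the distance to the optimal value.

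Global optimization over subspaces is NP-hard in general [11], and the closest global algorithms have $q^2$ in the exponent. Using [13], Tantipongpipat et al. [12, Theorem 1.7] optimize a bounded-degree polynomial in $m$ quadratic forms in time $d^{O(m+q^2)}$. Bhaskara et al. [14] obtain exponents of order $q^2/\varepsilon$ for several constrained subspace approximation problems. Neither work treats IKDR, which involves $n^2$ forms. Even after the reductions in Appendix B, the algorithm of [12] would cost $(q/\varepsilon)^{O(q^2+q/\varepsilon)}$. At fixed accuracy this is $2^{O(q^2\log q)}$, whereas our bound is $2^{O(q)}$.

**Our Contributions.**

- We strengthen the conclusion of [1, Theorem 1] to include near-global optimality, and remove its fixed-point, rank and eigengap assumptions (Theorem 1). This requires a different algorithm.
- We give two ways to produce a near-optimal subspace with quantified probability. One diagonalizes a randomized $\Phi$. The other guesses a number of directions that is independent of $q$ and finds the rest by local ascent (Theorem 2).
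- We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the dependence on neither $q$ nor $1/\varepsilon$ can be polynomial (Theorem 3).

## 2 The IKDR Objective and Its Scale

Let $x_1,\dots,x_n\in\mathbb R^d$, let $\Gamma$ be a symmetric $n\times n$ matrix, and let $1\le q<d$. The IKDR problem is to maximize $\operatorname{Tr}(\Gamma K_{XW})$ subject to $W^TW=I_q$.

An *ISM kernel* [1] is a positive semi-definite kernel whose entry at $\alpha=(i,j)$ is $f(a_\alpha^TWW^Tb_\alpha)$, where the vectors $a_\alpha,b_\alpha$ are functions of $x_i,x_j$. We take $f$ to be twice continuously differentiable. With $P=WW^T$, the problem becomes

$$F^*=\max_{P\in\mathcal G}F(P),\qquad F(P)=\sum_\alpha\Gamma_\alpha f(a_\alpha^TPb_\alpha),\tag{1}$$

where $\mathcal G$ is the set of rank-$q$ orthogonal projectors. Our upper bounds do not use positive semi-definiteness, and they allow $f$ to vary from term to term. They therefore also cover conic combinations of kernels, with $n^2$ replaced by the number of terms.

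We view $\mathcal G$ as a submanifold of the space $\mathcal S$ of symmetric $d\times d$ matrices, with the trace inner product and Frobenius norm $\|\cdot\|$. A point is **$\delta$-stationary** if the Riemannian gradient has norm at most $\delta$ and the Riemannian Hessian is $\preceq\delta I$. Since $W\mapsto WW^T$ is a submersion, $0$-stationarity is exactly the conclusion of [1, Theorem 1].

**The Scale of the Objective.** Let $I_\alpha=\{a_\alpha^TQb_\alpha:0\preceq Q\preceq I\}$ and $r_\alpha=\|a_\alpha\|\|b_\alpha\|$. We measure errors in units of

$$M=\sum_\alpha M_\alpha,\qquad M_\alpha=|\Gamma_\alpha|\Big(r_\alpha\max_{I_\alpha}|f'|+r_\alpha^2\max_{I_\alpha}|f''|\Big).$$

For the Gaussian kernel, $M=\sum_{ij}|\Gamma_{ij}|(s_{ij}+s_{ij}^2)$ with $s_{ij}=\|x_i-x_j\|^2/2\sigma^2$. For HSIC with a label kernel bounded by one, $|\Gamma_{ij}|=O(n^{-2})$. Thus $M=O(1)$ whenever the mean of $\|x_i-x_j\|^4$ is $O(\sigma^4)$.

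**Normalization.** Terms with $M_\alpha=0$ are constant, and we drop them. Put

$$p_\alpha=\frac{M_\alpha}{M},\quad u_\alpha=\frac{a_\alpha}{\|a_\alpha\|},\quad v_\alpha=\frac{b_\alpha}{\|b_\alpha\|},\quad A_\alpha=\frac{u_\alpha v_\alpha^T+v_\alpha u_\alpha^T}2,\quad g_\alpha(t)=\frac{\Gamma_\alpha f(r_\alpha t)}{M_\alpha}.$$

Extend $g_\alpha$ along its tangent lines outside $I_\alpha/r_\alpha$. Then $g_\alpha$ and $g_\alpha'$ are 1-Lipschitz on $\mathbb R$. In the algorithm and its analysis we divide $F$ by $M$, so that on all of $\mathcal S$

$$F(S)=\sum_\alpha p_\alpha g_\alpha(\langle A_\alpha,S\rangle),\qquad \Phi(S):=\nabla F(S)=\sum_\alpha p_\alpha g_\alpha'(\langle A_\alpha,S\rangle)A_\alpha .$$

On $\mathcal G$, this $\Phi$ is the matrix of [1] divided by $M$.

## 3 Extending the Guarantee from Local to Global

**Why a Fixed Point Is Not Enough.** Take $q=1$, $x_1=(1,0)^T$, $x_2=(0,2)^T$, $\Gamma=\operatorname{Diag}(5,1)$, and the polynomial kernel $f(\beta)=(\beta+1)^2$. ISM initializes at $W=(1,0)^T$. There the unnormalized $\Phi$ is $\operatorname{Diag}(20,8)$, so $W$ is a fixed point with full rank and an eigengap. With $t=W_2^2$, the objective is $5(2-t)^2+(1+4t)^2$. ISM therefore stops at a strict local maximum of value 21, while the optimum is 30.

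**A Concave Model.** Define an operator $\mathcal C$ on $\mathcal S$ and a matrix $\Sigma$ by

$$\mathcal CZ=\sum_\alpha p_\alpha\langle A_\alpha,Z\rangle A_\alpha,\qquad \Sigma=\frac12\sum_\alpha p_\alpha(u_\alpha u_\alpha^T+v_\alpha v_\alpha^T).$$

Both are positive semi-definite with trace at most one. Let $L_k$ be the span of the $\min(k,d)$ leading eigenvectors of $\Sigma$.

Fix an internal accuracy $\eta\in(0,1)$. Let $E$ be the span of the eigenvectors of $\mathcal C$ with eigenvalue above $\eta/q$, and let $\Pi$ be the orthogonal projection onto $E$. Write $m=\dim E\le q/\eta$ and $\mathcal K=\mathcal C\Pi$. For $S\in E$, define the concave function

$$h_S(P)=F(S)+\langle\Phi(S),P-S\rangle-\tfrac12\langle P-S,\mathcal K(P-S)\rangle .$$

**Two Kinds of Trial.** Each trial first draws $S$ uniformly from the ball of radius $2\sqrt q$ in $E$. All random draws are independent.

A *spectral trial* then draws $Z$ uniformly from

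$$\mathcal Z=\{Z\in\mathcal S:\ \|\Pi Z\|\le4\sqrt q,\ \|Z-\Pi Z\|\le\eta/d\}$$

and diagonalizes $\Phi(S)+Z$. It outputs the projector onto every set of $q$ eigenvectors that has at most $m$ inversions. An *inversion* is a pair consisting of a chosen eigenvalue and a larger unchosen one. When $m=0$ and $f'(0)\ne0$, this is the ISM initialization with a small perturbation.

A *completion trial* uses $k=\lceil1/\eta\rceil$, $k'=\lceil64k/\eta^2\rceil$ and $s=\min(d,k'+2k)$. It proceeds as follows.

- Draw a uniformly random orthonormal basis $o_1,\dots,o_s$ of $L_s$.
- Draw a uniformly random pair of integers $(q_1,r)$ with $0\le q_1\le r\le s$ and $0\le q-q_1\le d-r$.
- Let $P_1$ project onto the span of $o_1,\dots,o_{q_1}$, and let $V=\{o_1,\dots,o_r\}^\perp$.
- Apply local ascent (Appendix A) to $Q\mapsto h_S(P_1+Q)$ on the rank-$(q-q_1)$ projectors of $V$. Start anywhere, stop at an $(\eta/d)$-stationary $Q$, and output $P_1+Q$.

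> **Algorithm 1.** Input: problem (1) and $\varepsilon,\delta\in(0,1)$. Set $\eta=\varepsilon/12$.
>
> 1. Restrict the problem to $L_K$, where $K=\min(d,\,q+\lceil32q/\eta^2\rceil)$, by projecting all $u_\alpha,v_\alpha$ onto $L_K$.
> 2. On the restricted problem, run $\lceil3/p\rceil$ trials of one kind, where $p$ is its success bound in Theorem 2. Use the kind with the smaller total cost. Keep the output with the largest $F$.
> 3. From that output, run local ascent on the unrestricted $F$ until it is $\delta$-stationary.

**The Global Guarantee.** We count real arithmetic operations, random draws, and evaluations of $f,f',f''$. A $d\times d$ eigendecomposition costs $O(d^3)$, and $a_\alpha,b_\alpha,M_\alpha$ are given. The main theorem is stated for the unnormalized objective (1).

**Theorem 1.** *For every ISM kernel, every dataset and every symmetric $\Gamma$, Algorithm 1 terminates with a projector $P\in\mathcal G$ such that*

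*(a) $F(P)\ge F^*-\varepsilon M$ with probability at least $0.9$;*

*(b) $P$ is $\delta M$-stationary.*

*Steps 1 and 2 already ensure (a). They use*

$$O(n^2d^2+d^3)+n^2\min\Big\{(2/\varepsilon)^{O(q/\varepsilon)},\ 2^{O(q/\varepsilon+\varepsilon^{-7})}\Big\}$$

*operations, with absolute implied constants. If each $g_\alpha''$ is $\Lambda$-Lipschitz on $I_\alpha/r_\alpha$, then Step 3 takes $O((1+\Lambda)^2\delta^{-3})$ ascent steps.*

*If Step 3 is continued with tolerances $\delta/2,\delta/4,\dots$, then every accumulation point of the outputs has value at least $F(P)$ and satisfies the second-order necessary conditions exactly.*

Theorem 1 rests on the following bounds for a single trial. They need only $\|u_\alpha\|,\|v_\alpha\|\le1$, so they apply both before and after Step 1.

**Theorem 2.** *For the normalized problem in dimension $d$:*

*(i) A spectral trial outputs at most $2^m$ projectors. With probability at least $\frac18(\eta/2d)^{11m}$, one of them has value at least $F^*-3\eta$.*

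*(ii) With probability at least $e^{-q/\eta}(s+1)^{-2}(\eta/3)^{s^2}$, the output of a completion trial has value at least $F^*-11\eta$.*

The proofs are in Appendices B–E. Guessing $S$ in a leading eigenspace is a form of subspace enumeration [15].

For (i), we compare two Jacobians on the normal bundle of $\mathcal G$, as in Kac–Rice computations. We show that a random perturbation separates the chosen eigenvalues from the unchosen ones, by an argument in the spirit of the isolation lemmas of [16].

For (ii), we show that $h_S$ has no significantly suboptimal second-order points on a subspace where $\Sigma$ is small, *however large the rank*. Deriving global optimality from second-order conditions in this way follows the Burer–Monteiro literature [17]. The rank-free bound comes from the product structure of the $A_\alpha$.

**Complexity Analysis.** For $q\ge\varepsilon^{-6}$ the search cost is $n^22^{O(q/\varepsilon)}$. For fixed $\varepsilon$, guarantee (a) takes polynomial time up to $q=O(\log(nd))$. The next theorem, proved in Appendix F, shows that superpolynomial dependence on the parameters is to be expected.

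**Theorem 3.**

*(i) There is a constant $\varepsilon_0>0$ for which achieving $F(P)\ge F^*-\varepsilon_0M$ is NP-hard. This holds for supervised IKDR with two balanced classes, the Gaussian kernel, and $\sigma$ equal to the median pairwise distance.*

*(ii) For every $\theta>0$ there is $c>0$ with the following property. Given a 3-regular graph on $N$ vertices and any $1\le q\le N$, one can construct in polynomial time an instance of (1), with one fixed ISM kernel, on which accuracy $\varepsilon=cq/N$ determines the maximum cut to within $\theta N$. In particular, the problem is NP-hard for $q=1$ and inverse-polynomial $\varepsilon$.*

By (ii), an instance with parameters $q$ and $\varepsilon$ can encode $\Theta(q/\varepsilon)$ Boolean variables. This matches our exponent up to the factor $\log(2/\varepsilon)$. We do not claim a $2^{\Omega(q/\varepsilon)}$ time lower bound. Deducing one would need a form of the Exponential Time Hypothesis, whose refutation has been announced [19].

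## 4 Conclusion

For every ISM kernel, second-order stationarity can be obtained together with near-global optimality, without any assumption on the spectrum of $\Phi$. The cost is singly exponential in the target dimension and polynomial in the size of the data. The error is additive on the scale $M$, and the constants are large. The result is a worst-case guarantee, and we make no claim that Algorithm 1 is faster than ISM in practice.

## Appendix A. Geometry and Local Ascent

The material in this appendix is standard [6, 10]. Split $\mathbb R^d$ into the range and kernel of $P\in\mathcal G$. The tangent space $T_P$ consists of the symmetric matrices with zero diagonal blocks. The normal space consists of the block-diagonal ones, that is, those commuting with $P$. The geodesic with initial velocity $\Delta\in T_P$ is

$$P(t)=e^{t\Omega}Pe^{-t\Omega},\qquad\Omega=[\Delta,P].$$

If $\|\Delta\|=1$, its $j$th derivative has norm at most $2^{j-1}$.

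For a normal matrix $B=B_1\oplus B_0$, define $D_B\Delta=[\Omega,B]\in T_P$. On the lower-left block $Y$ of $\Delta$, this acts as $Y\mapsto YB_1-B_0Y$. Hence $D_B$ is self-adjoint. Its eigenvalues are the $q(d-q)$ differences $\lambda_i-\mu_j$, where $\lambda_i$ and $\mu_j$ are the eigenvalues of $B_1$ and $B_0$.

Let $\varphi$ be a $C^2$ function, and let $B$ be the normal part of $\nabla\varphi(P)$. The Riemannian gradient is $\nabla\varphi(P)-B$. Since $P''(0)=[\Omega,\Delta]$ is normal,

$$\operatorname{Hess}\varphi(P)[\Delta,\Delta]=\nabla^2\varphi(P)[\Delta,\Delta]-\langle\Delta,D_B\Delta\rangle.\tag{2}$$

*Local ascent* repeats the following step while $P$ is not $\delta$-stationary. If the Riemannian gradient has norm above $\delta$, let $\Delta$ be its unit direction. Otherwise let $\Delta$ be a top unit eigenvector of the Hessian, signed so that the directional derivative is nonnegative. Starting from $t=1$, halve $t$ until $\varphi(P(t))\ge\varphi(P)+\delta t^2/4$, and move to $P(t)$.

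**Lemma 1.** *Local ascent terminates. Suppose that, along all unit-speed geodesics, the second derivative of $\varphi$ is bounded by $L$ and is $L$-Lipschitz, where $L\ge1\ge\delta$. Then each step gains at least $\delta^3/16L^2$.*

*Proof.* By compactness, the second derivatives along unit-speed geodesics are uniformly bounded and equicontinuous. Taylor's theorem then shows that all $t$ below a fixed positive threshold are accepted. Each step thus gains a fixed amount, and $\varphi$ is bounded.

Under the stated bounds, the gains in the two cases are at least $\delta t-Lt^2/2$ and $\delta t^2/2-Lt^3/6$. Every $t\le\delta/L$ is therefore accepted, so the step taken has $t\ge\delta/2L$. ∎

For $h_S$, we have $\|\nabla h_S\|\le1+3\sqrt q$ on $\mathcal G$ and $0\preceq\mathcal K\preceq I$. So both $L$ and the range of $h_S$ are polynomially bounded in $d$. A completion trial therefore costs $n^2\operatorname{poly}(d/\eta)$.

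## Appendix B. Three Reductions

Write $\|Z\|_{\mathcal C}^2=\langle Z,\mathcal CZ\rangle$.

**Lemma 2.** *For $S\in E$ and $P\in\mathcal G$,*

$$F(P)-\|\Pi P-S\|_{\mathcal C}^2-\eta/2\ \le\ h_S(P)\ \le\ F(P)+\eta/2 .$$

*Proof.* Put $x=\|\Pi P-S\|_{\mathcal C}^2$ and $R=F(P)-F(S)-\langle\Phi(S),P-S\rangle$. Then $h_S(P)=F(P)-R-x/2$. Each $g_\alpha'$ is 1-Lipschitz, so

$$2|R|\le\|P-S\|_{\mathcal C}^2=x+\|P-\Pi P\|_{\mathcal C}^2\le x+(\eta/q)\|P\|^2=x+\eta .$$

Both inequalities follow. ∎

**Lemma 3.** *Fix $P\in\mathcal G$. With probability at least $\max\{e^{-q/\eta},(\eta/2d)^m\}$, the random $S$ satisfies $h_S(P)\ge F(P)-3\eta/2$.*

*Proof.* By Lemma 2 it suffices that $\|\Pi P-S\|_{\mathcal C}^2\le\eta$. Let $c_1,\dots,c_m$ be the eigenvalues of $\mathcal C$ on $E$. The condition describes an ellipsoid centered at $\Pi P$ with semi-axes $\sqrt{\eta/c_i}<\sqrt q$. This ellipsoid lies inside the sampling ball, so its probability is $\prod_i(4qc_i/\eta)^{-1/2}$.

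The first bound follows from $\sqrt{4x}\le1+x\le e^x$ and $\sum c_i\le1$. The second follows from $c_i\le1$. ∎

For any orthogonal matrix $R$, the Lipschitz property of the $g_\alpha$ gives

$$|F(RPR^T)-F(P)|\le\sum_\alpha p_\alpha\big(\|R^Tu_\alpha-u_\alpha\|+\|R^Tv_\alpha-v_\alpha\|\big).\tag{3}$$

**Lemma 4.** *Let $U$ be a subspace of dimension at most $r$, and let $j\ge1$. There is an orthogonal $R$ that fixes $L_j$ pointwise, maps $U$ into $L_{j+r}$, and satisfies $|F(RPR^T)-F(P)|\le4\sqrt{2r/j}$ for all $P\in\mathcal G$.*

*Proof.* If $j+r\ge d$, take $R=I$. Otherwise let $U_1$ be the projection of $U$ onto $L_j^\perp$. Choose $U_2\subseteq L_{j+r}\cap L_j^\perp$ of the same dimension. Let $R$ map $U_1$ onto $U_2$ and act as the identity on $(U_1+U_2)^\perp$. The first two claims then hold.

Let $Q$ project onto $U_1+U_2$, so that $\|R^Tu-u\|\le2\|Qu\|$ for all $u$. By Jensen's inequality, the right side of (3) is at most $4\sqrt{\operatorname{Tr}(Q\Sigma)}$. Now $Q$ has rank at most $2r$, and its range lies in $L_j^\perp$, where $\Sigma\preceq I/j$. Hence $\operatorname{Tr}(Q\Sigma)\le2r/j$. ∎

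## Appendix C. Proof for Theorem 2(i)

Almost surely $\Phi(S)+Z$ has simple spectrum. Order its eigenvalues decreasingly. An index set $i_1<\dots<i_q$ has $\sum_j(i_j-j)$ inversions, and the numbers $i_j-j$ form a partition of that integer. An integer $t\ge1$ has at most $2^{t-1}$ partitions. So the trial has at most $2^m$ outputs.

**Lemma 5.** *Fix $S\in E$ with $\|S\|\le2\sqrt q$. With probability at least $\frac18(\eta^2/48d^{10})^m$ over $Z$, some output $P$ satisfies $h_S(P)\ge\max_{\mathcal G}h_S-\eta$.*

*Proof.* Put $\ell=\dim\mathcal S\le d^2$, $\rho=\eta/d$ and $\gamma=\rho/3d^5$. Let $\mathbb B_r$ be the ball of radius $r$ about the origin in $\mathcal S$.

*Step 1: two Jacobians.* Consider the $\ell$-dimensional normal bundle

$$\mathcal N=\{(P,B):P\in\mathcal G,\ B\in\mathcal S,\ BP=PB\}.$$

Give it the measure $dP\,dB$, formed from Riemannian volume on $\mathcal G$ and Lebesgue measure on each fiber. Define two maps from $\mathcal N$ to $\mathcal S$:

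$$\pi_0(P,B)=B-\Phi(S),\qquad\pi_1(P,B)=B-\nabla h_S(P)=\pi_0(P,B)+\mathcal K(P-S).$$

Near the fiber over $P$, use the coordinates $(\Delta,B)\mapsto(e^\Omega Pe^{-\Omega},e^\Omega Be^{-\Omega})$, where $\Omega=[\Delta,P]$. At $\Delta=0$ the measure has density one. There the differential of $\pi_0$ is $(\Delta,\dot B)\mapsto D_B\Delta+\dot B$, and that of $\pi_1$ has the additional term $\mathcal K\Delta$. Both are block triangular, so the Jacobians are

$$J_0=|\det D_B|,\qquad J_1=|\det(D_B+\mathcal K_P)|.$$

Here $\mathcal K_P$ is the compression of $\mathcal K$ to $T_P$. It has rank at most $m$ and operator norm at most one. The area formula [20] states that, for every Borel set $A\subseteq\mathcal N$,

$$\int_AJ_i\,dP\,dB=\int_{\mathcal S}\#\big(A\cap\pi_i^{-1}(Z)\big)\,dZ.\tag{4}$$

*Step 2: perturbed global maximizers.* Let $\mathcal A_r$ be the compact set of pairs $(P,B)$ such that $Z'=\pi_1(P,B)$ lies in $\mathbb B_r$ and $P$ maximizes $h_S+\langle Z',\cdot\rangle$ on $\mathcal G$.

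By the first-order condition, the points of $\mathcal A_r$ over $Z'\in\mathbb B_r$ correspond bijectively to the maximizers. Each maximizer is a subgradient of the convex function $Z'\mapsto\max_{\mathcal G}(h_S+\langle Z',\cdot\rangle)$. The maximizer is therefore unique for almost every $Z'$. With $d\mu=J_1\,dP\,dB$, (4) gives

$$\mu(\mathcal A_r)=\operatorname{vol}\mathbb B_r .\tag{5}$$

By (2) and the second-order condition,

$$D_B+\mathcal K_P\succeq0\quad\text{on }\mathcal A_r.\tag{6}$$

*Step 3: small eigenvalues of $D_B$ are rare.* Let $\mathcal A^-$ be the part of $\mathcal A_\rho$ where $D_B$ has an eigenvalue in $(-\gamma,\gamma)$. For $0\le t\le t_0:=\rho/(\ell\sqrt q)$, consider the shift $\tau_t(P,B)=(P,B+tP)$, which preserves $dP\,dB$.

The shift adds $tP$ to $\pi_1$. Since $P$ maximizes $\langle P,\cdot\rangle$ on $\mathcal G$, it maps $\mathcal A_\rho$ into $\mathcal A_{\rho(1+1/\ell)}$. It also adds $tI$ to $D_B$, so by (6) it does not decrease $J_1$ on $\mathcal A_\rho$. Hence $\mu(\mathcal A^-)\le\mu(\tau_t\mathcal A^-)$.

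A given point $(P,B)$ belongs to $\tau_t\mathcal A^-$ only if $t$ is within $\gamma$ of one of the $q(d-q)$ eigenvalues of $D_B$. Fubini's theorem and (5) give

$$t_0\,\mu(\mathcal A^-)\le\int_0^{t_0}\mu(\tau_t\mathcal A^-)\,dt\le2\gamma q(d-q)(1+1/\ell)^\ell\operatorname{vol}\mathbb B_\rho .$$

Using $q(d-q)\le d^2/4$ and $\ell\sqrt q\le d^3$, we obtain $\mu(\mathcal A^-)\le(e/6)\operatorname{vol}\mathbb B_\rho$. So the set $\mathcal A^+=\mathcal A_\rho\setminus\mathcal A^-$ satisfies $\mu(\mathcal A^+)\ge\frac12\operatorname{vol}\mathbb B_\rho$.

*Step 4: transfer to the sampled matrix.* Every $(P,B)\in\mathcal A^+$ has four properties.

1. $h_S(P)\ge\max_{\mathcal G}h_S-\eta$. Indeed, the perturbation has norm at most $\eta/d$, and $\mathcal G$ has diameter at most $\sqrt{2q}\le d$.
2. $D_B$ has at most $m$ negative eigenvalues, by (6) and $\operatorname{rank}\mathcal K_P\le m$. Equivalently, $P$ selects eigenvectors of $B$ with at most $m$ inversions.
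3. $\pi_0(P,B)\in\mathcal Z$, because $\mathcal K(P-S)$ lies in $E$ and has norm at most $3\sqrt q$.
4. $J_1/J_0=|\det(I+D_B^{-1}\mathcal K_P)|\le(1+1/\gamma)^m\le(2/\gamma)^m$.

By properties 1–3, the set $\pi_0(\mathcal A^+)$ lies in $\mathcal Z$, and the trial succeeds for almost every $Z$ in it. Almost every such $Z$ has at most $2^m$ preimages in $\mathcal A^+$. Thus (4) and property 4 yield

$$\operatorname{vol}\pi_0(\mathcal A^+)\ge2^{-m}\int_{\mathcal A^+}J_0\,dP\,dB\ge\tfrac12(\gamma/4)^m\operatorname{vol}\mathbb B_\rho .$$

Finally, $\mathbb B_\rho$ contains the product of the ball of radius $\rho/\ell$ in $E$ and the ball of radius $(1-1/\ell)\rho$ in $E^\perp$. Therefore

$$\frac{\operatorname{vol}\mathbb B_\rho}{\operatorname{vol}\mathcal Z}\ge(1-1/\ell)^\ell\Big(\frac{\rho}{4\ell\sqrt q}\Big)^m\ge\frac14\Big(\frac\rho{4d^3}\Big)^m .$$

The success probability is at least $\frac18(\gamma\rho/16d^3)^m=\frac18(\eta^2/48d^{10})^m$. ∎

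Now apply Lemma 3 to a maximizer $P^*$ of $F$, and then apply Lemma 5 conditionally on $S$. Both events occur with probability at least $\frac18(\eta^3/96d^{11})^m\ge\frac18(\eta/2d)^{11m}$. When they do, Lemma 2 gives

$$F(P)\ge h_S(P)-\eta/2\ge h_S(P^*)-3\eta/2\ge F^*-3\eta .\qquad∎$$

## Appendix D. Proof for Theorem 2(ii)

**Lemma 6.** *Let $V$ be a subspace with $w^T\Sigma w\le\theta$ for all unit vectors $w\in V$. Let $P_1$ be a projector with range orthogonal to $V$. Consider $Q\mapsto h_S(P_1+Q)$ on the projectors of $V$ of any fixed rank. Every $\delta$-stationary point has value within $2\theta+2d\delta$ of the maximum.*

*Proof.* The claim is trivial for rank $0$ or $\dim V$. Otherwise let $Q$ be $\delta$-stationary. Let $G$ be the compression of $\nabla h_S(P_1+Q)$ to $V$, and let $B=B_1\oplus B_0$ be its block-diagonal part with respect to $Q$. Then $\|G-B\|\le\delta$.

Let $w$ be a unit eigenvector for the *smallest* eigenvalue $\lambda$ of $B_1$. Let $\{z_j\}$ be an orthonormal eigenbasis of $B_0$, with eigenvalues $\mu_j$. Apply (2) to the unit tangent vectors $\Delta_j=(wz_j^T+z_jw^T)/\sqrt2$. Since $\mathcal K\preceq\mathcal C$,

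$$(\mu_j-\lambda)_+\le\delta+\|\Delta_j\|_{\mathcal C}^2 .$$

For every $\alpha$,

$$\langle A_\alpha,\Delta_j\rangle^2\le(u_\alpha^Tw)^2(v_\alpha^Tz_j)^2+(v_\alpha^Tw)^2(u_\alpha^Tz_j)^2 .$$

Summing over $j$ with Bessel's inequality, and then over $\alpha$, gives

$$\sum_j(\mu_j-\lambda)_+\le d\delta+2w^T\Sigma w\le d\delta+2\theta .$$

Let $Q'$ be any other feasible projector. We have $\operatorname{Tr}(Q'-Q)=0$, $B_1\succeq\lambda I$ and $0\preceq Q'\preceq I$. Hence

$$\langle B,Q'-Q\rangle=\langle B-\lambda I,Q'-Q\rangle\le\sum_j(\mu_j-\lambda)_+ .$$

By concavity and $\|Q'-Q\|\le d$,

$$h_S(P_1+Q')-h_S(P_1+Q)\le\langle G,Q'-Q\rangle\le2\theta+2d\delta .\qquad∎$$

It remains to show that the trial guesses a suitable pair $(P_1,V)$.

*Step 1: a small invariant subspace.* Let $P^*$ maximize $F$. The subspace $U^*=L_k+P^*L_k$ is invariant under $P^*$ and has dimension at most $2k$. Apply Lemma 4 to it with $j=k'$, and put $P'=RP^*R^T$ and $U'=RU^*$. Then $U'$ is invariant under $P'$, and

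$$L_k\subseteq U'\subseteq L_s,\qquad F(P')\ge F^*-4\sqrt{4k/k'}\ge F^*-\eta .$$

*Step 2: guessing it.* With probability at least $(s+1)^{-2}$, the trial draws $r=\dim U'$ and $q_1=\dim P'U'$. Fix an orthonormal basis $o_1',\dots,o_s'$ of $L_s$ whose first $q_1$ vectors span $P'U'$ and whose first $r$ vectors span $U'$. Let $R'$ send each $o_j'$ to $o_j$ and fix $L_s^\perp$ pointwise. Its restriction to $L_s$ is Haar distributed.

By volume comparison in $\mathbb R^{s\times s}$, the group $O(s)$ is covered by at most $(3/\eta)^{s^2}$ operator-norm balls of radius $\eta$ centered in $O(s)$. These balls all have the same Haar measure. Hence $\|R'-I\|_{\rm op}\le\eta$ with probability at least $(\eta/3)^{s^2}$.

Suppose both events occur. Then $P''=R'P'R'^T$ has the form $P_1+Q''$, where $Q''$ is feasible for the local ascent. By (3), $F(P'')\ge F^*-3\eta$.

Every unit vector $w\in V$ equals $R'w_0$ for some unit $w_0\perp L_k$. So the component of $w$ in $L_k$ has norm at most $\eta$. Since $L_k$ is invariant under $\Sigma$, we get $w^T\Sigma w\le\eta^2+1/k\le2\eta$.

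*Step 3: completing it.* The matrix $S$ is independent of $P''$. By Lemma 3, $h_S(P'')\ge F(P'')-3\eta/2$ with conditional probability at least $e^{-q/\eta}$. Lemma 6, with $\theta=2\eta$ and $\delta=\eta/d$, shows that the output $P$ satisfies $h_S(P)\ge h_S(P'')-6\eta$. By Lemma 2,

$$F(P)\ge h_S(P)-\eta/2\ge F(P'')-8\eta\ge F^*-11\eta .\qquad∎$$

## Appendix E. Proof for Theorem 1

*Accuracy.* Apply Lemma 4 to the range of a maximizer, with $r=q$ and $j=\lceil32q/\eta^2\rceil$. It shows that Step 1 lowers the optimum by at most $\eta$. Projecting the vectors does not change the value of any projector with range in $L_K$.

By Theorem 2, Step 2 loses at most a further $11\eta$, except with probability $(1-p)^{\lceil3/p\rceil}\le e^{-3}<0.1$. Step 3 never decreases $F$, and it terminates by Lemma 1. Since $12\eta=\varepsilon$, multiplying by $M$ gives (a) and (b). The claim about accumulation points follows from continuity of $F$, its gradient and its Hessian on $\mathcal G$.

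*Cost of Steps 1 and 2.* Forming $\Sigma$, diagonalizing it and projecting the vectors costs $O(n^2d^2+d^3)$. The dimension is then $K\le34q/\eta^2$. Forming and diagonalizing $\mathcal C$ costs $n^2\operatorname{poly}(q/\eta)$, as does producing and evaluating each candidate.

Since $s=O(\eta^{-3})$, we have $s^2\log(3/\eta)=O(\eta^{-7})$. Completion trials therefore cost $n^22^{O(q/\eta+\eta^{-7})}$ in total. This proves the second bound in the minimum. When $q\ge\eta^{-6}$, it also proves the first.

When $q<\eta^{-6}$, we have $K\le34\eta^{-8}$. Since $m\le q/\eta$, spectral trials then cost

$$n^2\operatorname{poly}(q/\eta)\,2^m(2K/\eta)^{11m}=n^2(2/\varepsilon)^{O(q/\varepsilon)} .$$

*Cost of Step 3.* If the $g_\alpha''$ are $\Lambda$-Lipschitz, the chain rule shows that Lemma 1 applies to $F$ with $L=O(1+\Lambda)$. The normalized $F$ varies by at most 2 on $\mathcal G$. So there are $O((1+\Lambda)^2\delta^{-3})$ ascent steps. ∎

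## Appendix F. Proof for Theorem 3

We use the following consequence of [18]: for some $\theta_0>0$, it is NP-hard to estimate the maximum cut of a 3-regular graph on $N$ vertices to within $\theta_0N$. Both reductions allow parallel edges.

**Part (i).** Let $\kappa\ge1/2$ be the largest fraction of edges in a cut. Fix a large integer $T$, and put $q=TN$ and $d=2q$. Index $q$ of the basis vectors as $e_{ui}$, where $u$ is a vertex and $1\le i\le T$. The other $q$ coordinates are spare.

For each oriented edge $(u,v)$, each pair $i\ne j$ and each choice of two signs, create two samples:

- $\pm e_{ui}\pm e_{uj}$, with label $y=+1$;
- $\pm e_{ui}\pm e_{vj}$, with label $y=-1$.

The classes are balanced, so $\Gamma=yy^T/n^2$ is the centered, normalized label kernel. Two random samples share a coordinate with probability at most $4/q$. The median distance is thus $\sigma=2$. All squared distances are at most 8, so $M\le2$.

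Put $\zeta(x)=\exp(-x^TPx/8)$ and $\Psi=\mathbb E[y\zeta(x)]$, where expectations are over the samples. For independent samples,

$$F(P)=\mathbb E\big[yy'\zeta(x)\zeta(x')\exp(x^TPx'/4)\big].$$

Since $\mathbb E[xx^T]\preceq(2/q)I$, we have $\mathbb E(x^TPx')^2\le4/q$. Also $|e^{t/4}-1|\le|t|/2$ for $|t|\le2$. Hence $|F(P)-\Psi^2|\le q^{-1/2}$.

Let $z_{ui}=\exp(-P_{ui,ui}/8)$ and $\bar z_u=T^{-1}\sum_iz_{ui}$. Averaging $\zeta(\pm e_c\pm e_{c'})$ over the signs gives $z_cz_{c'}\cosh(P_{cc'}/4)$. Within either class, each ordered pair $(c,c')$ has probability at most $1/(q(T-1))$. Since $\|P\|^2=q$ and $\cosh(t/4)-1\le t^2$ on $[-1,1]$, dropping the cosh factor changes a class mean by at most $1/(T-1)$. Averaging over all $i,j$ instead of $i\ne j$ changes it by at most $1/T$. Therefore

$$\Big|\Psi-\tfrac14\,\mathbb E_{(u,v)}(\bar z_u-\bar z_v)^2\Big|\le\frac2{T-1}.$$

The function $\frac14\mathbb E_{(u,v)}(\bar z_u-\bar z_v)^2$ is convex on the cube $[e^{-1/8},1]^N$. Its maximum is attained at a corner and equals $c_0\kappa$, where $c_0=(1-e^{-1/8})^2/4$. Every corner is realized by a diagonal projector of rank $q$, using the spare coordinates to fill the rank. It follows that

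$$|F^*-c_0^2\kappa^2|\le\frac4{T-1}+T^{-1/2}.$$

For a large constant $T$ and a small constant $\varepsilon_0$, any value within $2\varepsilon_0$ of $F^*$ therefore determines the maximum cut $3N\kappa/2$ to within $\theta_0N$. ∎

**Part (ii).** Use the kernel

$$k(x,x')=\cos\big(\|W^Tx\|^2-\|W^Tx'\|^2\big).$$

It is positive semi-definite by the cosine subtraction formula. It is an ISM kernel with $f=\cos$, $a=x+x'$ and $b=x-x'$. Any weighted sum of terms $\cos(a^TPb)$ is an instance of (1) for this kernel. To see this, create the two samples $(a\pm b)/2$ for each term, and split its weight between the two corresponding off-diagonal entries of $\Gamma$.

Partition the vertices into $q$ blocks of size at most $D=\lceil N/q\rceil$, and let $[u]$ denote the block of $u$. Take an orthonormal basis of $\mathbb R^{N+q}$ with a vector $e_u$ for each vertex and a vector $o_j$ for each block. Put $\omega=\lceil2\pi\sqrt D\rceil$ and $t_{ju}=\omega\,o_j^TPe_u$. For each edge $uv$, put

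$$\beta_{uv}=\sum_{j\in\{[u],[v]\}}(t_{ju}-t_{jv}),$$

where the sum has one term if $[u]=[v]$. Let $\mathcal T$ be the set of pairs $(j,u)$ that occur in these sums. Then $|\mathcal T|\le4N$, and each pair occurs for at most three edges.

Set $n_{ju}=2$ if $j=[u]$, and $n_{ju}=1$ otherwise. With $\lambda=\lceil12/\theta\rceil$, define

$$F(P)=\sum_{uv}\frac{1-\cos\beta_{uv}}2-\lambda\sum_{(j,u)\in\mathcal T}\big(1-\cos(n_{ju}t_{ju})\big).$$

Up to a known additive constant, this is an instance of (1). Every term has $r_\alpha\le2\omega$, so $M=O(\lambda N^2/q)$.

*Lower bound on $F^*$.* Take a cut $\chi\in\{0,1\}^N$. For each block $j$, choose a unit vector $w_j$ in the span of $o_j$ and $\sum_{[u]=j}\chi_ue_u$ such that

$$\omega\,(o_j^Tw_j)(w_j^Te_u)=\pi\chi_u\quad\text{whenever }[u]=j .$$

This is possible because $\pi\sqrt D/\omega\le1/2$. The $w_j$ are orthonormal, and for $P=\sum_jw_jw_j^T$ we have $t_{ju}=0$ whenever $j\ne[u]$. All penalties vanish, and $F(P)$ equals the size of the cut.

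*Upper bound on $F^*$.* Given any $P$, round each $t_{ju}$ to the nearest multiple of $2\pi/n_{ju}$, with error $\xi_{ju}$. After rounding, the first sum is the size of the cut defined by the parities of $t_{[u]u}/\pi$. Since $1-\cos x\ge x^2/5$ on $[-\pi,\pi]$,

$$F(P)\le\operatorname{maxcut}+\sum_{\mathcal T}\Big(\tfrac32|\xi_{ju}|-\tfrac\lambda5\xi_{ju}^2\Big)\le\operatorname{maxcut}+\frac{12N}\lambda\le\operatorname{maxcut}+\theta N .$$

Choose $c$ small enough that $\varepsilon=cq/N$ gives $\varepsilon M\le\theta N$. Then every $P\in\mathcal G$ with $F(P)\ge F^*-\varepsilon M$ has value within $\theta N$ of the maximum cut. ∎
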